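\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\N{\mathcal N}
\def\O{\mathcal O}
\def\id{\mathrm{id}}
\def\dist{\operatorname{dist}}
\def\vol{\mathrm{vol}}
\def\eps{\varepsilon}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{Direct approximation beyond the saturation order\\ is equivalent to the manifold hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A direct method approximates a function on an unknown manifold by a kernel average of the data, with no eigen-decomposition, atlas, or training. Its error estimates are proved under the hypothesis that the data lies on a smooth manifold. We show that this hypothesis follows from the estimates.

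We consider a fixed combination of normalized Gaussian networks, which does not use the dimension of the data. For an \emph{arbitrary} compactly supported probability measure on $\RR^Q$ and any $\gamma>2$, we prove that this process has order $\gamma$ on the functions $x_1,\dots,x_Q,|x|^2$ if and only if the measure has a positive density of smoothness $\gamma-1$ on a closed manifold of smoothness $\gamma$. The threshold $2$ is sharp. A version of the converse theorem holds for finite point clouds, with constants independent of $Q$. We also determine the measures for which the graph Laplacian converges uniformly, and prove direct and converse theorems of all orders for the Hermite kernels of Mhaskar.
\end{abstract}

\section{Introduction}

Suppose that points $y_1,\dots,y_M\in\RR^Q$ are drawn from an unknown distribution $\mu$, and that we observe noisy values of a function $f$ at these points. The manifold hypothesis says that the support of $\mu$ is a smooth manifold. It is usually exploited in two steps: one learns an atlas or a Laplacian, and then uses it to approximate $f$.

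Mhaskar \cite{mhaskar} showed that the first step can be omitted. He averages the observations against a radial kernel built from Hermite functions, using only the dimension of the manifold. On an affine space, this process converges as fast as the smoothness of $f$ allows. On a curved manifold, his estimates stop short of the second power of the bandwidth, which is the order at which positive kernels saturate, and the loss is attributed to curvature. The sequel \cite{odowd} obtains optimal rates for rough functions. These papers raise the question of what really limits a direct method. \emph{For which distributions $\mu$ does an average that ignores the geometry of the data converge with a prescribed high order?}

Sufficient conditions are known. On a sufficiently smooth manifold, the terms caused by curvature can be cancelled by extrapolation in the bandwidth or similar devices \cite{berenfeld,divol,tang,lei}. All these results assume the manifold. It is also known that particular singularities, such as boundaries, corners and crossings, destroy the usual asymptotics \cite{bqwz,brosse}. This leaves open whether high order convergence is possible on other sets, for example on fractals, sets of varying dimension, or rough manifolds on which errors cancel.

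In this paper we give a necessary and sufficient condition for an explicit direct method, assuming nothing about $\mu$ except that its support is compact. At every order above two, convergence with that order is \emph{equivalent} to the manifold hypothesis with the same order of smoothness. It is enough to test $Q+1$ known functions, so no labels are needed. The dimension, the charts and the density are all obtained as conclusions.

\section{Technical introduction and outline}

Let $\mu$ be a Borel probability measure on $\RR^Q$ with compact support $\XX$. For $h>0$ and $x\in\RR^Q$ we write
\be\label{nw}
u_h(x):=\int e^{-|x-y|^2/(2h^2)}d\mu(y),\qquad
\N_hf(x):=\frac1{u_h(x)}\int e^{-|x-y|^2/(2h^2)}f(y)\,d\mu(y).
\ee
If $\mu$ has a smooth positive density $f_0$ on a smooth closed manifold, the theorem of Belkin and Niyogi \cite{bn}, in its normalized form \cite{cl}, states that
\be\label{bnlimit}
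h^{-2}(\N_hf-f)\to\tfrac12\Delta_\XX f+\nabla_\XX\log f_0\cdot\nabla_\XX f
\ee
uniformly on $\XX$ for smooth $f$. Thus $\N_h$ is saturated at order two. To go beyond this order, we fix an integer $r\ge1$ and use Richardson extrapolation:
\be\label{sigma}
\sigma_h:=\sum_{j=0}^{r-1}a_j\N_{2^jh},\qquad\text{where}\quad \sum_{j=0}^{r-1}a_jt^j:=\prod_{k=1}^{r-1}\frac{4^k-t}{4^k-1}.
\ee
Then $\sum_ja_j=1$, and $\sum_ja_j4^{jk}=0$ for $1\le k<r$. For example, $\sigma_h=(4\N_h-\N_{2h})/3$ if $r=2$.

Korovkin's theorem \cite{korovkin} says that a positive process converges on all continuous functions if it converges on the constants and on
\be\label{tests}
x_1,\ \dots,\ x_Q,\ |x|^2.
\ee
Our main result, Theorem~\ref{main}, says that the rate at which the signed process $\sigma_h$ converges on these functions determines the geometry of $\mu$, and through it the rate on other functions.

The direct half of this theorem uses the same kind of cancellation as \cite{berenfeld,lei}. Our contribution is the converse half. Its closest predecessors known to us are in geometric measure theory. Measures whose balls are balanced about their centers were studied by Mattila and Preiss \cite{mp}. Square functions of the center of mass characterize rectifiability among measures of a given dimension; see \cite{jnt,villa}. David, Kenig and Toro \cite{dkt} and Preiss, Tolsa and Toro \cite{ptt} deduce $C^{1+\beta}$ regularity, away from a singular set, from the masses of small balls. A recent rigidity theorem for Gaussian averages is in \cite{pigati}. These results compare the measure with a flat one, and do not reach smoothness above two. Our finite version, Theorem~\ref{finite}, is related to the test of Fefferman, Mitter and Narayanan \cite{fmn}. Their test searches over manifolds of bounded reach and tolerates outliers. Ours is a sufficient condition in the uniform norm, for any order of smoothness, and involves no search.

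The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:example} shows that the threshold is sharp, and Section~\ref{sec:hermite} describes the consequences for the kernels of \cite{mhaskar}. The proof of the converse has three stages. In Section~\ref{sec:background} we show that $\mu$ is nearly flat at small scales. In Section~\ref{sec:construct} we use the error of $\sigma_h$ as a defining equation for a manifold at each scale, and show that these manifolds converge. In Section~\ref{sec:proofs} we obtain the exact smoothness by inverting the linear part of the error, and complete the proofs. The theorem on Hermite kernels is proved in Section~\ref{sec:hermiteproof}.

\section{Direct and converse theorems}\label{sec:main}

\subsection{Definitions}

We write $B(x,t)$ for the open ball, $\|\cdot\|_\XX$ for the supremum norm on $\XX$, and $\pi_E$ for the orthogonal projection onto an affine space $E$. Derivatives are measured by their norms as multilinear maps of Euclidean spaces. The class $C^s$ has its usual meaning, with a H\"older condition if $s$ is not an integer. For $b>0$, $W_b$ is the H\"older--Zygmund class of bounded continuous functions whose differences of some order $k>b$ and step $t$ are $\O(|t|^b)$. Thus $C^b\subset W_b\subset C^a$ for $a<b$, and $W_b=C^b$ if $b$ is not an integer. We refer to \cite{triebel} for the standard properties of these classes.

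A compact set $\YY\subset\RR^Q$ is a \emph{$C^s$ manifold} if it is, near each of its points, the graph of a $C^s$ map over an open subset of an affine space. It then has no boundary and has finitely many components. The components may have different dimensions, including $0$. We say that $\YY$ \emph{has constant $B$} if, for each $y\in\YY$, it coincides in $B(y,1/B)$ with the graph of a map of $C^s$ norm at most $B$, defined on $E\cap B(\pi_Ey,1/B)$ for some affine space $E$. The $W_\gamma$ manifolds, and the classes $W_b(\YY)$ for $b\le\gamma$, are defined by the same kind of charts. The Riemannian volume on each component is denoted by $\vol$.

For $\gamma>2$, we call $\mu$ \emph{$\gamma$-regular} if $\XX$ is a $W_\gamma$ manifold and $d\mu=f_0\,d\vol$, with $f_0\in W_{\gamma-1}(\XX)$ and $f_0>0$.

It is convenient to combine the errors on the functions \eqref{tests} into the quantity
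\be\label{kappa}
\kappa(\mu;h):=\max_{x\in\XX}\Big\{\big|\sigma_h(\id)(x)-x\big|+\big|\sigma_h(|\cdot-x|^2)(x)\big|\Big\}.
\ee
Since $|y-x|^2=|y|^2-|x|^2-2x\cdot(y-x)$, all these errors are $\O(h^\gamma)$ if and only if $\kappa(\mu;h)=\O(h^\gamma)$.

\medskip\noindent\textbf{Constant convention.} \emph{The symbols $c,c_j$ stand for positive constants which may change from one occurrence to the next. They never depend on $h$. In Sections~\ref{sec:background} and~\ref{sec:construct} they depend only on the parameters named there, and not on $Q$ or $\mu$.}

\subsection{Approximation theorems}

\begin{theorem}\label{main}
Let $\mu$ be any compactly supported probability measure on $\RR^Q$, and let $2<\gamma<2r$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\|\sigma_hf-f\|_\XX=\O(h^\gamma)$ as $h\to0$, for every $f\in W_\gamma(\RR^Q)$.
\item[(b)] The same estimate holds for the $Q+1$ functions \eqref{tests}.
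\item[(c)] The measure $\mu$ is $\gamma$-regular.
\end{enumerate}
If these conditions hold, $0<b\le\gamma$ and $f\in C(\XX)$, then $\|\sigma_hf-f\|_\XX=\O(h^b)$ if and only if $f\in W_b(\XX)$.
\end{theorem}

The next theorem assumes the estimate only down to a positive scale, so it has content for a finite point cloud.

\begin{theorem}\label{finite}
Let $2<\gamma<2r$, $1<s<\gamma$ and $A>0$. There is a constant $B$, depending only on $A,r,\gamma,s$, with the following property. Suppose that $\operatorname{diam}\XX\le1$, $0<h_0\le1/B$, and
\be\label{certificate}
\kappa(\mu;h)\le Ah^\gamma,\qquad h_0\le h\le1.
\ee
Then there is a $C^s$ manifold $\YY$ with constant $B$ and dimension at most $B$ such that
\be\label{close}
\max_{x\in\XX}\dist(x,\YY)\le Bh_0^s,\qquad \max_{y\in\YY}\dist(y,\XX)\le Bh_0.
\ee
\end{theorem}

At the saturation order, we obtain a converse to the theorem of Belkin and Niyogi. We say that a $C^1$ manifold $\XX$ has \emph{continuous mean curvature} if there is a continuous $\mathbf H:\XX\to\RR^Q$ with
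\be\label{meancurv}
\int\nabla_\XX\varphi\,d\vol=-\int\varphi\,\mathbf H\,d\vol,\qquad\varphi\in C^1(\XX).
\ee
We then put $\Delta_\XX f:=\mathbf H\cdot\nabla f+\operatorname{tr}(P_x\nabla^2f)$ for $f\in C^2(\RR^Q)$, where $P_x$ is the projection onto the tangent space. On a smooth manifold this is the Laplace--Beltrami operator.

\begin{theorem}\label{laplace}
For any compactly supported probability measure $\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] $h^{-2}(\N_hf-f)$ converges uniformly on $\XX$ as $h\to0$, for every $f\in C^2(\RR^Q)$.
\item[(b)] It converges uniformly for the functions \eqref{tests}.
\item[(c)] $\XX$ is a $C^s$ manifold for every $s<2$, it has continuous mean curvature, and $d\mu=f_0\,d\vol$ with $f_0\in C^1(\XX)$, $f_0>0$.
\end{enumerate}
The limit is then given by \eqref{bnlimit}.
\end{theorem}

Finally, we record the discretization of the direct estimate, whose proof is standard. Let $(y_j,z_j)$, $1\le j\le M$, be i.i.d., where $y_j$ has law $\mu$, $z_j$ is bounded, and $\mathbb E(z_j|y_j)=f(y_j)$. Put
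\[
\widehat F_h(x):=\sum_{i=0}^{r-1}a_i\,\frac{\sum_jz_j\exp(-|x-y_j|^2/(2\cdot4^ih^2))}{\sum_j\exp(-|x-y_j|^2/(2\cdot4^ih^2))}.
\]

\begin{theorem}\label{sample}
Let $\mu$ be $\gamma$-regular, $2<\gamma<2r$, and let $q\ge1$ be the largest dimension of a component of $\XX$. Let $f\in W_b(\XX)$, $0<b\le\gamma$, $0<\delta<1/2$, and $L=\log(M/\delta)$. With probability at least $1-\delta$, for all $h\le1$ with $Mh^q\ge c_1L$,
\be\label{sampleest}
\|\widehat F_h-f\|_\XX\le c\Big(h^b+\beta\sqrt{L/(Mh^q)}\Big).
\ee
Here $\beta=1$ in general, and one may take $\beta=h$ if $z_j=f(y_j)$ and $b>1$.
\end{theorem}

\begin{rem}
The choice $h=(L/M)^{1/(2b+q)}$ gives the minimax rate $(L/M)^{b/(2b+q)}$ of \cite{stone}. Applied to the functions \eqref{tests}, the theorem shows that the empirical measure of a large sample from a $\gamma$-regular $\mu$ satisfies \eqref{certificate} with $h_0=(L/M)^{1/(2\gamma-2+q)}$. Conversely, any point cloud of diameter at most $1$ which satisfies \eqref{certificate} for a small $h_0$ lies near a manifold, however it was generated. One value of $\kappa$ costs $\O(rM^2Q)$ operations.
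\end{rem}

\begin{rem}
Uniformity in $x$ is essential. Arc length on two crossing circles satisfies the pointwise versions of (b) in both Theorem~\ref{main} and Theorem~\ref{laplace}.
\end{rem}

\section{An example}\label{sec:example}

We show that no order below two forces a manifold. Let $t_k=1/\log k$ and $m_k=t_k-t_{k+1}$ for $k\ge8$. Let $\mu$ be proportional to $\sum_km_k(\delta_{t_k}+\delta_{-t_k})$ on $\RR$. Its support is countable and has an accumulation point, so it is not a manifold. We claim that, with $\ell=\log(1/h)$,
\be\label{exampleest}
\|\N_hf-f\|_\XX=\O(h^2\ell^{12}),\qquad f\in C^2(\RR).
\ee
The same then holds for $\sigma_h$. By Taylor's formula, it suffices to estimate $\N_h((\cdot-x)^i)(x)$ for $i=1,2$.

Let $x=0$, or $x=t_k$ with $k\ge h^{-3}$. Within distance $h\ell$ of $x$, the measure is obtained from a multiple of Lebesgue measure by moving points by at most $h^2$. Both moments are therefore $\O(h^2)$.

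Let $x=t_k$ with $k<h^{-3}$. Then $u_h(x)\ge cm_k\ge ch^4$, so points farther than $h\ell$ from $x$ are negligible. The others are among the $t_{k+j}$ with $|j|\le ckh\ell^3$. For these $j$,
\[
|j|m_k\le ch\ell^3,\qquad m_{k+j}=m_k(1+\O(h\ell^3)),\qquad t_{k+j}-t_k=-jm_k(1+\O(h\ell^3)).
\]
The second moment is thus $\O(h^2\ell^6)$. In the first moment, the terms $j$ and $-j$ cancel up to a relative error $\O(h\ell^9)$. This proves \eqref{exampleest}.

\section{Hermite kernels}\label{sec:hermite}

We now turn to the operator of \cite{mhaskar}. Let $q\ge1$ be an integer, and let $\psi_{\mathbf k}$ be the orthonormal Hermite functions on $\RR^q$. The function $\sum_{|\mathbf k|_1=2m}\psi_{\mathbf k}(0)\psi_{\mathbf k}(v)$ is radial, and we denote it by $\mathcal P_{m,q}(|v|)$. A \emph{filter} is a smooth $H:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For real $n\ge1$, let
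\[
\widetilde\Phi_{n,q}(t):=\sum_{m\ge0}H\Big(\frac{\sqrt{2m}}n\Big)\mathcal P_{m,q}(t),\qquad
\mathcal S_nf(x):=\int\widetilde\Phi_{n,q}(|x-y|)f(y)\,d\mu(y).
\]
This is the expected value of the estimator of \cite{mhaskar} with its parameter $\alpha$ equal to $1$. The estimates there allow this value only for smoothness $\gamma<2$.

\begin{theorem}\label{hermite}
Let $\gamma>0$ be a non-integer.
\begin{enumerate}
\item[(a)] Let $\XX$ be a $q$-dimensional $C^\infty$ manifold, $d\mu=f_0\,d\vol$, and $ff_0\in C^\gamma(\XX)$. Then, for every filter,
\be\label{hermiteest}
\|\mathcal S_nf-ff_0\|_\XX=\O(n^{-\gamma}).
\ee
\item[(b)] Let $\gamma>2$, let $\mu$ be any compactly supported probability measure, and let $f_0\in C(\XX)$ be positive. If \eqref{hermiteest} holds for every filter, for $f\equiv1$ and for the functions \eqref{tests}, then $\mu$ is $\gamma$-regular, $\XX$ has dimension $q$, and $d\mu=f_0\,d\vol$.
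\end{enumerate}
\end{theorem}

Thus curvature does not limit the order of $\mathcal S_n$. For positive $f_0$, the estimate \eqref{hermiteest} holds for all $\gamma$, all filters and all smooth $f$ exactly when $f_0$ is a smooth density of $\mu$ on a smooth closed $q$-dimensional manifold.

\section{Background on Gaussian means}\label{sec:background}

\subsection{Elementary estimates}

We will use the local mean and the local dimension,
\be\label{TD}
T_h(x):=\N_h(\id)(x)=x+h^2\nabla\log u_h(x),\qquad
D_h(x):=h^{-2}\N_h(|\cdot-x|^2)(x)=h\,\partial_h\log u_h(x).
\ee

\begin{lemma}\label{deriv}
The matrix $T_h'(x)$ is symmetric and positive semi-definite, with trace at most $D_h(x)$. If $D_\rho(x)\le K$ for $h\le\rho\le2h$, then
\[
\|T_h^{(j)}(z)\|\le c(j,K,R)\,h^{1-j},\qquad |z-x|\le Rh,\quad j\ge1.
\]
\end{lemma}

\begin{proof}
Take $x=0$, $h=1$, and let $dp=e^{-|y|^2/2}d\mu/u_1(0)$. Then $T_1(z)=\int ye^{z\cdot y}dp\big/\int e^{z\cdot y}dp$, and $T_1'(0)$ is the covariance of $p$. This gives the first assertion. By \eqref{TD}, $\int e^{3|y|^2/8}dp=u_2(0)/u_1(0)\le2^K$. This bounds all derivatives of the numerator and the denominator for $|z|\le R$. By Jensen's inequality, the denominator is at least $e^{-R\sqrt K}$.
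\end{proof}

The next lemma undoes the extrapolation. The use of geometric nodes for this purpose goes back to Marcinkiewicz and Zygmund \cite{mz}.

\begin{lemma}\label{undo}
Suppose that $\operatorname{diam}\XX\le1$, $2<\gamma<2r$, and \eqref{certificate} holds. Let $b=\min(\gamma,3)$. Then, on $\XX$ and for $h\ge h_0$,
\[
|\nabla\log u_h|+D_h\le c,\qquad |\nabla\log u_{2h}-\nabla\log u_h|+|D_{2h}-D_h|\le ch^{b-2},
\]
where $c=c(A,r,\gamma)$.
\end{lemma}

\begin{proof}
Fix $x\in\XX$, and let $e(h)$ be $T_h(x)-x$ or $h^2D_h(x)$. Then $|e|\le1$, which settles the case $h\ge1$. With $Se(h):=e(2h)$, the hypothesis gives $|\prod_{k=1}^{r-1}(4^k-S)e(h)|\le ch^b$ on $[h_0,1]$.

Suppose that $g$ is bounded, $k\ge2$, and $|(4^k-S)g(h)|\le ch^b$ on $[h_0,1]$. Then $G(h)=h^{-b}|g(h)|$ satisfies $G(h)\le\frac12G(2h)+c$, so it is bounded on $[h_0,1]$. We remove the factors with $k\ge2$ in this way, and are left with $|4e(h)-e(2h)|\le ch^b$. Division by $4h^2$ gives the second estimate. Summing it over $h,2h,4h,\dots$, up to scale $1$, gives the first.
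\end{proof}

We also need a standard sampling inequality.

\begin{lemma}\label{sampling}
For integers $m,d\ge1$ there are $\delta\in(0,1)$ and $c$ with the following property. Let $\psi$ be a $C^m$ map from $B(v,2\ell)\subset\RR^d$ to a Euclidean space. Suppose that each point of $B(v,\ell)$ is within $\delta\ell$ of a point where $|\psi|\le\tau$. Then
\[
\|\psi^{(j)}(v)\|\le c\ell^{-j}\big(\tau+\ell^m\sup\|\psi^{(m)}\|\big),\qquad 0\le j<m.
\]
\end{lemma}

\begin{proof}
We may take $\ell=1$ and, by pairing with a unit vector, $\psi$ scalar. Its Taylor polynomial $P$ of degree $m-1$ at $v$ satisfies $\sup_{B(v,1)}|P|\le\tau+c\sup\|\psi^{(m)}\|+\delta\sup_{B(v,2)}|\nabla P|$. All norms on this space of polynomials are equivalent. Hence the last term can be absorbed if $\delta$ is small, and the coefficients of $P$ obey the stated bound.
\end{proof}

\subsection{Balanced measures are nearly flat}

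We say that $\mu$ is \emph{$(K,\eps)$-balanced at scale $h$} if, for every $y\in\XX$,
\be\label{balanced}
D_\rho(y)\le K\quad(\rho\ge\eps h),\qquad
|T_\rho(y)-y|\le\eps\rho,\quad|D_{2\rho}(y)-D_\rho(y)|\le\eps\quad(\eps h\le\rho\le h/\eps).
\ee
The proof below bounds a dimension by the trace of a moment matrix at a large scale, an idea from the theory of symmetric measures \cite{mp,jnt}. We apply it before passing to a limit. This is what makes the result independent of $Q$.

\begin{prop}\label{flat}
For all $K,R\ge1$ and $\eta>0$ there is $\eps=\eps(K,R,\eta)\in(0,1/2)$ with the following property. If $\mu$ is $(K,\eps)$-balanced at scale $h$ and $x\in\XX$, there is an affine space $E$ through $x$, of dimension at most $K$, such that for $z\in B(x,Rh)$ and $h/R\le\rho\le Rh$,
\be\label{flatest}
\|(T_\rho-\pi_E)^{(j)}(z)\|\le\eta h^{1-j}\quad(j=0,1,2),\qquad|\dist(z,\XX)-\dist(z,E)|\le\eta h.
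\ee
\end{prop}

\begin{proof}
Otherwise there are counterexamples $\mu_i$, with supports $\XX_i\subset\RR^{Q_i}$, and $\eps_i\to0$. We take $x=0$ and $h=1$, and multiply $\mu_i$ by a constant so that $u_1(0)=1$. We pass to subsequences without comment. By \eqref{TD},
\be\label{growth}
\mu_i(B(0,t))\le e^{1/2}u_t(0)\le e^{1/2}t^K,\qquad t\ge1.
\ee

The number $d_i=\log_2u_2(0)$ is an average of $D_\rho(0)$ over $1\le\rho\le2$. Let $d_i\to d\in[0,K]$. Choose $\rho\in[1,2]$ with $D_\rho(0)\le d_i$, and double it until it reaches a value $\rho_i\in[\eps_i^{-1/2},2\eps_i^{-1/2}]$. This takes $\O(\log(1/\eps_i))$ steps, so $D_{\rho_i}(0)\le d+o(1)$. Hence the matrix $C_i=T'_{\rho_i}(0)$ has trace at most $d+o(1)$.

Let $R_i=\eps_i^{-1/16}$ and $y\in\XX_i\cap B(0,R_i)$. Both $0$ and $y$ are nearly fixed by $T_{\rho_i}$, so Taylor's formula and Lemma~\ref{deriv} give
\[
|y-C_iy|\le2\eps_i\rho_i+c|y|^2/\rho_i\le c\eps_i^{3/8}.
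\]
Let $E_i$ be spanned by the eigenvectors of $C_i$ with eigenvalues at least $1-\eps_i^{1/4}$. Then
\be\label{nearplane}
\dist(y,E_i)\le c\eps_i^{1/8},\qquad y\in\XX_i\cap B(0,R_i).
\ee
By the trace bound, we may assume that $\dim E_i$ is a fixed integer $m\le d$. We identify $E_i$ with $\RR^m$. By \eqref{growth}, the projections onto $E_i$ of the restrictions of $\mu_i$ to $B(0,R_i)$ converge vaguely to a measure $\nu$ on $\RR^m$ of polynomial growth. By \eqref{growth} and \eqref{nearplane}, the Gaussian integrals and their moments converge too.

In this paragraph $u,T,D$ refer to $\nu$. We have $u_1(0)=1$ and $u_2(0)=2^d$. Each $y\in\operatorname{supp}\nu\cup\{0\}$ is a limit of points of $\XX_i$. Therefore $T_\rho(y)=y$ and $D_{2\rho}(y)=D_\rho(y)$ for all $\rho>0$. The second identity says that $u_{2\rho}(y)=2^{d(y)}u_\rho(y)$, with $d(y)$ independent of $\rho$. We have $u_\rho(y)\ge e^{-|y|^2/\rho^2}u_{\rho/\sqrt2}(0)$, and the same with $y$ and $0$ interchanged as centers. Letting $\rho\to\infty$, we get $d(y)=d(0)=d$. Consequently
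\[
\nu(B(y,\rho))\le e^{1/2}u_1(y)(2\rho)^d,\qquad y\in\operatorname{supp}\nu,\quad 0<\rho\le1.
\]
By the mass distribution principle, $\operatorname{supp}\nu$ has positive $d$-dimensional Hausdorff measure. It lies in $\RR^m$ with $m\le d$, so $m=d$. If $m=0$, then $\nu$ is a point mass. Otherwise the real analytic map $\nabla u_1$ vanishes on a set of positive Lebesgue measure, and $u_1$ is constant. Taking Fourier transforms, we see that $\nu$ is a multiple of Lebesgue measure.

For $\mu_i$, the quantities $T_\rho(z)$, $\rho^2T_\rho'(z)$ and $\rho^4T''_\rho(z)$ are the mean and the second and third central moments of the probability measure proportional to $\exp((2z\cdot y-|y|^2)/(2\rho^2))\,d\mu_i(y)$. By \eqref{growth}, \eqref{nearplane} and the description of $\nu$, they differ by $o(1)$ from those of the Gaussian on $E_i$ with mean $\pi_{E_i}z$ and covariance $\rho^2I$, uniformly for $|z|\le R$ and $1/R\le\rho\le R$. This gives the first part of \eqref{flatest} with $E=E_i$, for large $i$. The second part follows from \eqref{nearplane} and $\operatorname{supp}\nu=\RR^m$. We have reached a contradiction.
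\end{proof}

\section{Construction of the manifold}\label{sec:construct}

We define a manifold at each scale as the zero set of a projected vector field, as in \cite{fmn}, and compare successive scales in the manner of Reifenberg \cite{reifenberg}. The vector field is the error $\id-\sigma_h(\id)$. It is smooth at scale $h$ in the ambient space, and it is $\O(h^\gamma)$ on $\XX$.

\begin{prop}\label{core}
Let $K,A,r\ge1$ and $1<s<\gamma$. There are $\eps,h^*>0$, depending only on these parameters, with the following property. Let $0\le h_0<h_1\le h^*$. Suppose that, for $h_0<h\le h_1$, the measure $\mu$ is $(K,\eps)$-balanced at scale $h$ and $\|\sigma_h(\id)-\id\|_\XX\le Ah^\gamma$.
\begin{enumerate}
\item[(a)] If $h_0=0$, then $\XX$ is a $C^s$ manifold.
\item[(b)] There is $B$, depending only on the parameters and $h_1$, such that the conclusion of Theorem~\ref{finite} holds if $0<h_0\le1/B$.
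\end{enumerate}
\end{prop}

\begin{proof}
We use Proposition~\ref{flat} with $R=\max(100,2^r)$ and a small $\eta$. The constants which multiply $\eta$ below depend only on $r$, and we take $\eta$ small in terms of them. We then take $h^*$ small. Let $h_k=2^{1-k}h_1$ for $k\ge1$. Let $n$ be the last index with $h_n>h_0$, or $n=\infty$ if $h_0=0$. We write $E(x,k)$ for the affine space attached to $x\in\XX$ at scale $h_k$.

\smallskip\noindent\emph{Step 1. The manifold at one scale.}
If $\dist(z,\XX)<50h_k$, then $T'_{h_k}(z)$ is within $\eta$ of an orthogonal projection. Let
\[
\Pi_k(z):=\frac1{2\pi i}\oint_{|\zeta|=1/2}(\zeta-T'_{h_k}(z))^{-1}d\zeta
\]
be its spectral projection for the eigenvalues near $0$, and put
\[
G_k(z):=\Pi_k(z)\big(z-\sigma_{h_k}(\id)(z)\big),\qquad\YY_k:=\{z:\dist(z,\XX)<h_k,\ G_k(z)=0\}.
\]
Fix $x\in\XX$ and $l\in\{k,k+1\}$ with $l\le n$. Let $P^\perp$ be the projection onto the directions normal to $E=E(x,k)$. On $B(x,24h_k)$, \eqref{flatest} gives $\|\Pi_l-P^\perp\|+h_k\|\Pi_l'\|\le c\eta$. Hence $G_l$ and $P^\perp G_l$ have the same zeros there. Moreover, the map $z\mapsto P^\perp G_l(z)-P^\perp(z-x)$ is bounded by $c\eta h_k$, and its derivative by $c\eta$. Lemma~\ref{deriv} gives $\|G_l^{(j)}\|\le c_jh_k^{1-j}$.

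We apply the contraction principle on the normal discs of radius $16h_k$, and then differentiate implicitly. We find that $\YY_l$ coincides in $B(x,16h_k)$ with the graph of a smooth map $g_l$ over $E\cap B(x,16h_k)$, where
\be\label{localgraph}
|g_l|\le c\eta h_k,\qquad\|g_l'\|\le c\eta,\qquad\|g_l^{(j)}\|\le c_jh_k^{1-j},\qquad|g_l(x)|\le2|G_l(x)|.
\ee
Here we used the second part of \eqref{flatest}, by which the graph lies within $c\eta h_k$ of $\XX$. It follows that $\YY_k$ is a compact smooth manifold at Hausdorff distance at most $c\eta h_k$ from $\XX$, and that
\be\label{Xnear}
\dist(x,\YY_k)\le2Ah_k^\gamma,\qquad x\in\XX.
\ee

\smallskip\noindent\emph{Step 2. A continuous map towards $\XX$.}
Let $\dist(z,\XX)=\tau\le h_k$. We apply \eqref{flatest} at a point of $\XX$ nearest to $z$, and obtain $|T_{h_k}(z)-z|\le\tau+\eta h_k$ and $\dist(T_{h_k}(z),\XX)\le2\eta h_k$. Therefore, for finite $l$ with $k\le l\le n$, the continuous map $\Theta_{k,l}=T_{h_l}\circ\dots\circ T_{h_k}$ satisfies
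\be\label{theta}
|\Theta_{k,l}(z)-z|\le c\eta h_k,\qquad\dist(\Theta_{k,l}(z),\XX)\le h_l,\qquad z\in\YY_k.
\ee

\smallskip\noindent\emph{Step 3. One chart for all scales.}
Choose $\theta>0$ with $(1+\theta)s<\gamma$, and an integer $m>\max(\gamma/\theta,s+1)$. Let $\delta$ be as in Lemma~\ref{sampling}, for all $d\le K$. Call $k$ \emph{good} if $4h_0\le\delta h_k^{1+\theta}$. For a good $k$ there is a finite $l$ with $k<l\le n$ and $h_l\le\delta h_k^{1+\theta}$. We take $l=n$ if $h_0>0$.

Fix a point of $\XX$ as the origin. Let $E_0=E(0,1)$, and write points as $(v,w)\in E_0\times E_0^\perp$. Put $R_k=h_1+4h_k$ and $Z_k=\{|v|<R_k,\ |w|<R_k\}$. We claim that, as long as the preceding indices are good, $\YY_k\cap Z_k$ is the graph of a smooth map $\phi_k$ on $\{|v|<R_k\}$, with
\be\label{induction}
|\phi_k|\le h_1/10,\qquad\|\phi_k'\|\le1/10.
\ee
For $k=1$, \eqref{localgraph} gives this with $c\eta$ in place of $1/10$. Assume it for a good $k$.

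Let $|v|<R_{k+1}=R_k-2h_k$ and $p=(v,\phi_k(v))$. Choose $x\in\XX$ within $c\eta h_k$ of $p$. By \eqref{localgraph}, $E(x,k)$ has the same dimension as the tangent space of $\YY_k$ at $p$, and makes an angle at most $c\eta$ with it. So the two graphs in \eqref{localgraph} are also graphs over $E_0$, with Lipschitz constants at most $1/5$. The two new graph functions are defined on $B(v,2h_k)$, and the first of them is $\phi_k$. Their difference $\psi$ satisfies $|\psi|\le c\eta h_k$ and $\|\psi^{(m)}\|\le ch_k^{1-m}$.

In particular, exactly one point of $\YY_{k+1}$ lies above $v$ and within $h_k$ of $p$. We call it $(v,\phi_{k+1}(v))$. By uniqueness, $\phi_{k+1}=\phi_k+\psi$ near $v$. Every point of $\YY_{k+1}\cap Z_{k+1}$ is within $c\eta h_k$ of $\YY_k\cap Z_k$, and therefore lies on the graph of $\phi_{k+1}$.

We now improve the bound on $\psi$. By \eqref{theta}, the continuous map $v'\mapsto\pi_{E_0}\Theta_{k,l}(v',\phi_k(v'))$ moves the points of $\overline{B(v,h_k)}$ by at most $c\eta h_k$. By Brouwer's fixed point theorem, its image contains $B(v,h_k/2)$. Thus every point of $B(v,h_k/2)$ is within $h_l$ of $\pi_{E_0}y$ for some $y\in\XX\cap B(p,2h_k)$. By \eqref{Xnear}, such a $y$ is within $2Ah_k^\gamma$ of both graphs, so $|\psi(\pi_{E_0}y)|\le ch_k^\gamma$. Lemma~\ref{sampling}, with $\ell=h_k^{1+\theta}$, gives
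\be\label{increments}
\|(\phi_{k+1}-\phi_k)^{(j)}(v)\|\le ch_k^{-(1+\theta)j}\big(h_k^\gamma+h_k^{1+m\theta}\big)\le ch_k^{\gamma-(1+\theta)j},\qquad0\le j<m.
\ee
(If $\dim E_0=0$, this follows at once from \eqref{Xnear}.) The constant is independent of $h_1$. Summing \eqref{increments} over the indices up to $k$, for $j=0,1$, we obtain \eqref{induction} for $k+1$, provided $h^*$ is small. This proves the claim.

\smallskip\noindent\emph{Step 4. Conclusion.}
Interpolation in \eqref{increments} gives $\|\phi_{k+1}-\phi_k\|_{C^s}\le ch_k^{\gamma-(1+\theta)s}$, and these bounds are summable. If $h_0=0$, every index is good and $\phi_k$ converges in $C^s$ on $\{|v|<h_1\}$. Since $\YY_k\to\XX$ in the Hausdorff metric, $\XX$ is the graph of the limit near the origin. This proves (a).

If $h_0>0$ is small, let $k$ be the last good index, and take $\YY=\YY_k$. The maps $\phi_k$ have bounded $C^s$ norms. Since $h_k^{1+\theta}\le ch_0$, we have $h_k^\gamma\le ch_0^s$, and \eqref{Xnear} gives the first estimate in \eqref{close}. Every point of $\YY$ occurs as $p$ in Step 3 for some origin. We found there a $y\in\XX$ with $|\pi_{E_0}y-v|\le h_n\le2h_0$ which is within $2Ah_k^\gamma$ of the graph. Hence $|y-p|\le ch_0$.
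\end{proof}

\section{Proofs of the theorems in Section~\ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{finite}]
Let $K$ be the constant of Lemma~\ref{undo}, and take $\eps$ from Proposition~\ref{core}. By that lemma and \eqref{TD}, $\mu$ is $(K,\eps)$-balanced at all scales in $(h_0/\eps,h_1]$, for an $h_1$ depending only on $A,r,\gamma,s$. Apply Proposition~\ref{core}(b) with $h_0/\eps$ in place of $h_0$.
\end{proof}

From now on constants may depend on $\mu$. Near one component of a manifold, the other components contribute exponentially small terms to \eqref{nw}. We therefore work on one component at a time, and denote its dimension by $d$. Isolated points are trivial, so we assume that $d\ge1$. We first recover the density.

\begin{lemma}\label{density}
Suppose that $\XX$ is a $C^1$ manifold, and that $\nabla\log u_h$ converges uniformly on $\XX$ along a sequence $h\to0$. Then $d\mu=f_0\,d\vol$ with $f_0\in C^1(\XX)$, $f_0>0$. Along this sequence, $f_h:=(2\pi h^2)^{-d/2}u_h\to f_0$ in $C^1$.
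\end{lemma}

\begin{proof}
Fix $x_0$ in the component. Integrating the gradient along paths, we see that $f_h/f_h(x_0)$ converges in $C^1$ to a positive function. The Gaussian kernel, normalized for dimension $d$, is an approximate identity on a compact $C^1$ manifold. By Fubini's theorem, $\int\varphi f_h\,d\vol\to\int\varphi\,d\mu$ for every continuous $\varphi$ on the component. The choice $\varphi=1$ shows that $f_h(x_0)$ has a finite positive limit, and the lemma follows.
\end{proof}

Next, we compute the linear part of the error in a chart $\Psi(v)=(v,\phi(v))$, $v\in\RR^d$. Let $\omega=(f_0\circ\Psi)\sqrt{\det(\Psi'^T\Psi')}$ be the density of $\mu$ in this chart, and let $F=f\circ\Psi$. The points $v,v_0$ range over a ball $U$ whose closure lies in the chart. We extend $\Psi,\omega,F$ to $\RR^d$ by a cut-off which equals $1$ near $\overline U$. The effect of the cut-off on the formulas below is smaller than every power of $h$.

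Let $\Gamma_v$ be the probability density on $\RR^d$ proportional to $\exp(-|\Psi'(v)z|^2/2)$. We define three convolution operators, with coefficients frozen at $v_0$:
\begin{align*}
\mathsf A_hG(v)&:=\sum_ja_j\int\big(G(v+2^jhz)-G(v)\big)\Gamma_{v_0}(z)\,dz,\\
\mathsf B_hG(v)&:=\sum_ja_j2^j\int z\,G(v+2^jhz)\,\Gamma_{v_0}(z)\,dz,\\
\mathsf C_hG(v)&:=\sum_ja_j\int z\,\Big\{\Psi'(v_0)z\cdot\big(G(v+2^jhz)-G(v)\big)\Big\}\Gamma_{v_0}(z)\,dz,
\end{align*}
where $G$ is $\RR^Q$-valued in the last line. By parity and \eqref{sigma}, $\mathsf A_h$ and $\mathsf C_h$ annihilate the polynomials of degree less than $2r$, and $\mathsf B_h$ those of degree less than $2r-1$. For an integer $k>b$, a function in $W_b$ is within $ch^b$ of one whose derivatives of order $k$ are $\O(h^{b-k})$. Hence, for $G\in W_b$,
\be\label{jackson}
\mathsf A_hG,\ \mathsf C_hG=\O(h^b)\quad(0<b<2r),\qquad\mathsf B_hG=\O(h^b)\quad(0<b<2r-1).
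\ee

\begin{lemma}\label{linear}
Let $2\le s<2r$ and $0\le a\le s$. Suppose that $\Psi\in C^s$, $\omega\in C^{s-1}$, $\omega>0$ on $\overline U$, and $F\in C^a$. Then, uniformly for $v,v_0\in U$,
\be\label{linearest}
(\sigma_hf-f)(\Psi(v))=\mathsf A_hF(v)+F'(v)\Big(\frac{h\,\mathsf B_h\omega(v)}{\omega(v)}-\mathsf C_h\Psi(v)\Big)+\O\big(h^{2r}+h^a(h+|v-v_0|)\big).
\ee
The term containing $F'$ is omitted if $a<1$. The constant depends on $f$ only through $\|f\|_\XX$ and $\|F\|_{C^a}$.
\end{lemma}

\begin{proof}
Fix $v$ and put $J=\Psi'(v)$. Let $\Psi^*,\omega^*,F^*$ be the Taylor polynomials at $v$ of degrees $\lfloor s\rfloor,\lfloor s\rfloor-1,\lfloor a\rfloor$. Let $R_\Psi,R_\omega,R_F$ be the remainders at $v+hz$. They are $\O(|hz|^s)$, $\O(|hz|^{s-1})$ and $\O(|hz|^a)$ respectively. Put
\[
V(h,z)=\exp\Big(-\frac{|\Psi(v+hz)-\Psi(v)|^2}{2h^2}\Big)\frac{\omega(v+hz)}{\omega(v)},
\]
and define $V^*$ in the same way from $\Psi^*,\omega^*$. Up to an error smaller than every power of $h$,
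\be\label{quotient}
(\N_hf-f)(\Psi(v))=\int\big(F(v+hz)-F(v)\big)V\,dz\Big/\int V\,dz,
\ee
with both integrals taken over $|z|\le h^{-1/4}$. On this set, the exponents in $V$ and $V^*$ differ from $-|Jz|^2/2$ by $\O(h|z|^3)$, which is bounded. Since $2s-2\ge s$, we obtain, with $V_0=e^{-|Jz|^2/2}$,
\[
V=V_0+\O(h),\qquad V-V^*=V_0\Big(\frac{R_\omega}{\omega(v)}-\frac{Jz\cdot R_\Psi}h\Big)+\O(h^s)=\O(h^{s-1}).
\]
Each $\O$ term here carries a factor $e^{-|z|^2/4}$, because $|Jz|\ge|z|$. The numerator in \eqref{quotient} is therefore
\be\label{numerator}
\int\big(F^*(v+hz)-F(v)\big)V^*dz+\int\Big\{R_F+(F'(v)z)\Big(\frac{hR_\omega}{\omega(v)}-Jz\cdot R_\Psi\Big)\Big\}V_0\,dz+\O(h^{a+1}).
\ee

The functions $V^*$ and $F^*(v+hz)$ are smooth in $(h,z)$, and invariant under $(h,z)\mapsto(-h,-z)$. Hence $\int V^*dz$ and the first integral in \eqref{numerator} have asymptotic expansions in even powers of $h$, uniformly in $v$. The latter is $\O(h^2)$. We may thus divide it by $\int V^*dz$ instead of $\int V\,dz$, at a cost $\O(h^{s+1})$. The second integral in \eqref{numerator} is $\O(h^a)$, and we may divide it by $\int V_0\,dz$, at a cost $\O(h^{a+1})$.

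Now form the combination \eqref{sigma}. The first quotient becomes $\O(h^{2r})$. In the second, we replace $J$ and $\Gamma_v$ by $\Psi'(v_0)$ and $\Gamma_{v_0}$, at a cost $\O(h^a|v-v_0|)$, and extend the integral to $\RR^d$. The three operators annihilate the respective Taylor polynomials, so the result is \eqref{linearest}.
\end{proof}

\begin{lemma}\label{invert}
Let $b>0$, and let $G$ be bounded and continuous on $\RR^d$. Suppose that
\[
|\mathsf A_hG(v)|\le ch^b(1+|v-v_0|/h)
\]
for all $v,v_0\in U$ and all small $h$, or that the same holds for $\mathsf B_hG$. Then $G\in W_b$ locally in $U$.
\end{lemma}

\begin{proof}
Let $g=\Psi'(v_0)^T\Psi'(v_0)$, $\lambda=\xi\cdot g^{-1}\xi/2$, and $m(\lambda)=\sum_ja_j(e^{-4^j\lambda}-1)$. The Fourier multipliers of $\mathsf A_1$ and $\mathsf B_1$ are $m(\lambda)$ and $-im'(\lambda)g^{-1}\xi$. By \eqref{sigma}, $\sum_ja_j4^{jr}\ne0$, so $m$ has a zero of order exactly $r$ at $0$. Thus neither multiplier vanishes on a punctured ball about the origin, which can be chosen independently of $v_0$.

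Let $\chi$ be a Schwartz function with $\widehat\chi$ compactly supported in this punctured ball and $\sum_{k\in\mathbb Z}\widehat\chi(2^k\xi)=1$ for $\xi\ne0$. Write $\chi_h=h^{-d}\chi(\cdot/h)$. Dividing $\widehat\chi$ by the multiplier, we get $\chi_h*G=\widetilde\chi_h*\mathsf A_hG$, where $\widetilde\chi$ stays in a bounded set of Schwartz functions as $v_0$ varies. The same holds for $\mathsf B_h$, with a vector-valued $\widetilde\chi$. We evaluate this identity at $v_0$. The part of the convolution outside $U$ is negligible since $G$ is bounded. Hence $|\chi_h*G(v_0)|\le ch^b$, locally uniformly for $v_0\in U$. This is the Littlewood--Paley characterization of $W_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume (c), and let $f\in W_b(\XX)$ with $0<b\le\gamma$. Then $\Psi\in W_\gamma$ and $\omega\in W_{\gamma-1}$, so \eqref{jackson} gives
\be\label{BC}
h\,\mathsf B_h\omega,\ \mathsf C_h\Psi=\O(h^\gamma).
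\ee
We use Lemma~\ref{linear} with $v_0=v$, $s=\max(2,\gamma-\frac12)$ and $a=\max(0,b-\frac12)$. Together with \eqref{jackson}, it gives $\|\sigma_hf-f\|_\XX=\O(h^b)$. In particular, (c) implies (a). Clearly, (a) implies (b).

Assume (b). After a dilation, $\operatorname{diam}\XX\le1$, and \eqref{certificate} holds for all $h\in(0,1]$ with some $A$. By Lemma~\ref{undo} and Proposition~\ref{core}(a), $\XX$ is a $C^2$ manifold. By Lemma~\ref{undo} again, $\nabla\log u_h$ converges uniformly along $h=2^{-k}$. Lemma~\ref{density} now provides a positive $C^1$ density. Thus
\be\label{bootstrap}
\Psi\in C^s,\qquad\omega\in C^{s-1}
\ee
holds with $s=2$. We show that \eqref{bootstrap}, for some $s\in[2,\gamma)$, implies that locally $\Psi\in W_{s'}$ and $\omega\in W_{s'-1}$, where $s'=\min(\gamma,s+1)$. Finitely many such steps prove (c).

By (b), the left side of \eqref{linearest} is $\O(h^\gamma)$, uniformly over bounded sets of linear functions $f$. We take $a=s$ and make two choices of $f$.

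First, for a unit vector $e\in\RR^{Q-d}$, let $f(v,w)=e\cdot(w-\phi'(v_0)v)$. Then $F$ differs from $e\cdot\phi$ by a linear function, and $|F'(v)|\le c|v-v_0|$. By \eqref{jackson}, $h\,\mathsf B_h\omega$ and $\mathsf C_h\Psi$ are $\O(h^s)$. Hence \eqref{linearest} gives
\[
|\mathsf A_h(e\cdot\phi)(v)|\le ch^{s'}(1+|v-v_0|/h).
\]
By Lemma~\ref{invert}, $\Psi\in W_{s'}$ locally. After shrinking the chart, we have $\mathsf C_h\Psi=\O(h^{s'})$.

Second, let $f(v,w)=v_i$ for $1\le i\le d$. Then $\mathsf A_hF$ is negligible, and \eqref{linearest} gives
\[
|\mathsf B_h\omega(v)|\le ch^{s'-1}(1+|v-v_0|/h).
\]
By Lemma~\ref{invert}, $\omega\in W_{s'-1}$ locally. This proves (c).

Finally, assume (c), and let $f\in C(\XX)$ satisfy $\|\sigma_hf-f\|_\XX=\O(h^b)$ with $0<b\le\gamma$. Suppose that $F\in C^a$ for some $a\in[0,b)$. We use Lemma~\ref{linear} with $s=\max(2,a)$, then \eqref{BC} and Lemma~\ref{invert}. They give $F\in W_{\min(b,a+1)}$ locally. Starting from $a=0$, we reach $W_b$ in finitely many steps.
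\end{proof}

\begin{proof}[Proof of Theorem~\ref{laplace}]
Clearly, (a) implies (b). Assume (b). By \eqref{TD}, $D_h$ and $\nabla\log u_h$ converge uniformly on $\XX$. Denote the continuous limit of the latter by $\mathbf b$. There is then a $K$ such that, for every $\eps$, $\mu$ is $(K,\eps)$-balanced at all small scales. Proposition~\ref{core}(a), with $r=1$ and $\gamma=2$, shows that $\XX$ is a $C^s$ manifold for every $s<2$. Lemma~\ref{density} gives the density. For $\varphi\in C^1(\XX)$ supported on one component, the symmetry of the kernel gives
\[
\int\varphi f_h\nabla\log u_h\,d\mu=-\frac{(2\pi h^2)^{-d/2}}{2h^2}\iint(\varphi(y)-\varphi(x))(y-x)e^{-|x-y|^2/(2h^2)}d\mu(x)\,d\mu(y).
\]
Letting $h\to0$, we get $\int\varphi\,\mathbf bf_0^2\,d\vol=-\frac12\int f_0^2\,\nabla_\XX\varphi\,d\vol$. Replacing $\varphi$ by $\varphi/f_0^2$ gives \eqref{meancurv} with $\mathbf H=2(\mathbf b-\nabla_\XX\log f_0)$. This proves (c).

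Assume (c). Take $x\in\XX$ as the origin, and use the chart $\Psi(v)=(v,\phi(v))$ over its tangent space. All estimates below are uniform in $x$. Since $\XX$ is $C^{7/4}$, we have $|\phi(v)|\le c|v|^{7/4}$ and $g:=\Psi'^T\Psi'=I+\O(|v|^{3/2})$. Also $f_0(\Psi(v))=f_0(x)(1+\nabla_\XX\log f_0(x)\cdot v+o(|v|))$. Let $p_h$ be the centered Gaussian density on $\RR^d$ with covariance $h^2I$. Substitution in \eqref{nw} gives
\be\label{moments}
\N_h(\id)(x)=\int\Psi p_h\,dv\,(1+o(1))+h^2\nabla_\XX\log f_0(x)+o(h^2),\qquad\N_h(\id\otimes\id)(x)=h^2P_x+o(h^2).
\ee
Since $\partial_hp_h=h\Delta p_h$, and $\int|v|^{3/2}|\nabla p_h|\,dv=\O(h^{1/2})$, we have
\[
\frac1h\frac d{dh}\int\Psi p_h\,dv=-\int\Psi'\nabla p_h\,dv=-\int\Psi'g^{-1}\nabla p_h\sqrt{\det g}\,dv+o(1)=\mathbf H(x)+o(1).
\]
The last integral is taken over the chart, and the last step is \eqref{meancurv}, applied to a cut-off of $p_h$. Thus $\int\Psi p_h\,dv=\frac12h^2\mathbf H(x)+o(h^2)$. Taylor's formula for $f$ and \eqref{moments} now give \eqref{bnlimit}.
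\end{proof}

\begin{proof}[Proof of Theorem~\ref{sample}]
By Theorem~\ref{main}, it suffices to compare $\N_hf$ with its empirical version, for bandwidths $h\le2^r$ with $Mh^q\ge c_1L$. Fix $x\in\XX$. Let $K_j=e^{-|x-y_j|^2/(2h^2)}/u_h(x)$ and $Z_j=K_j(z_j-\N_hf(x))$. The difference to be estimated is $\sum_jZ_j/\sum_jK_j$.

We have $\mathbb EK_j=1$ and $\mathbb EZ_j=0$. Also $u_h(x)\ge ch^q$ and $|z_j-\N_hf(x)|\le c\beta(1+|x-y_j|/h)$. Hence $K_j\le ch^{-q}$ and $Z_j^2\le c\beta^2h^{-q}K_j$. By Bernstein's inequality, for any fixed $k$ and suitable $c,c_1$,
\[
\frac1M\sum_jK_j\ge\frac34,\qquad\Big|\frac1M\sum_jZ_j\Big|\le c\beta\sqrt{L/(Mh^q)}
\]
with probability at least $1-(\delta/M)^k$. Since $h\ge1/M$, both averages are Lipschitz in $(x,h)$, with constants at most a fixed power of $M$. A union bound over a net of polynomial size completes the proof.
\end{proof}

\section{Proof of the theorem in Section~\ref{sec:hermite}}\label{sec:hermiteproof}

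We use three facts from \cite[Section~6]{mhaskar}. First, $|\widetilde\Phi_{n,q}(t)|\le c(S)n^q\max(1,nt)^{-S}$ for every $S$. Second, if $G\in C^\gamma(\RR^q)$ is supported in the unit ball, then
\be\label{flatjackson}
\Big|\int_{\RR^q}\widetilde\Phi_{n,q}(|v|)G(v)\,dv-G(0)\Big|\le cn^{-\gamma}\|G\|_{C^\gamma}.
\ee
Third, the Mehler formula gives
\be\label{mehler}
\sum_{m\ge0}e^{-2m\tau}\mathcal P_{m,q}(t)=\big(\pi(1-e^{-2\tau})\big)^{-q/2}\exp\Big(-\frac{t^2}{2\tanh\tau}\Big),\qquad\tau>0.
\ee

\begin{proof}[Proof of Theorem~\ref{hermite}]
(a) We use the coordinates of the Morse lemma in place of the exponential map. In the chart over the tangent space at $x$, Taylor's formula gives $|\Psi(v)-x|^2=v\cdot A_x(v)v$, where $A_x$ is a smooth symmetric matrix with $A_x(0)=I$. In the coordinate $\widetilde v=A_x(v)^{1/2}v$, the distance to $x$ is exactly $|\widetilde v|$. These coordinates are smooth on a ball of fixed radius, uniformly in $x$. By localization, we may cut off the integral defining $\mathcal S_nf(x)$ smoothly to this ball. It then has the form in \eqref{flatjackson}, where $G$ is the product of $ff_0$, the cut-off and the volume element. Since $G(0)=f(x)f_0(x)$, this proves (a).

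(b) Let $f$ be $1$ or one of the functions \eqref{tests}. For $x\in\XX$, put
\[
b_m=\int\mathcal P_{m,q}(|x-y|)f(y)\,d\mu(y),\qquad\Lambda_n(g)=\sum_mg(\sqrt{2m}/n)\,b_m.
\]
The $b_m$ grow at most polynomially, because the Hermite functions are uniformly bounded. Every smooth $g$ supported in $[0.6,0.9]$ is a multiple of the difference of two filters. For such $g$, therefore, $n^\gamma\Lambda_n(g)$ is bounded in $n$ and $x$. By the uniform boundedness principle, there are $c$ and $p$ such that
\be\label{ubp}
|\Lambda_n(g)|\le cn^{-\gamma}\|g\|_{C^p}.
\ee
A finite partition of unity and a rescaling of $n$ extend \eqref{ubp} to all smooth $g$ supported in $[1/4,1]$.

Fix a filter $H$, and let $g_0(t)=H(t)-H(2t)$. For $\tau>0$,
\[
E_f(\tau):=\sum_me^{-2m\tau}b_m=b_0+\sum_{j\ge1}\varphi_j(\tau),\qquad\varphi_j(\tau):=\Lambda_{2^j}\big(t\mapsto g_0(t)e^{-4^j\tau t^2}\big).
\]
By \eqref{ubp}, $|\varphi_j^{(k)}(\tau)|\le c_k4^{j(k-\gamma/2)}$ for all $k\ge0$ and $\tau\ge0$. Since $\gamma/2$ is not an integer, the series defines a function in $C^{\gamma/2}[0,1]$, uniformly in $x$. Its value at $0$ is $\lim_j\mathcal S_{2^j}f(x)=f(x)f_0(x)$.

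By \eqref{mehler}, $\N_hf(x)=E_f(\tau)/E_1(\tau)$, where $h^2=\tanh\tau$. Since $\min f_0>0$, this is a $C^{\gamma/2}$ function of $h^2$ near $0$, uniformly in $x$, and its value at $0$ is $f(x)$. Choose $r>\gamma/2$. Taylor's formula and \eqref{sigma} give $\|\sigma_hf-f\|_\XX=\O(h^\gamma)$. By Theorem~\ref{main}, $\mu$ is $\gamma$-regular. Finally, $E_1(0)=f_0(x)$ says that $(2\pi h^2)^{-q/2}u_h\to f_0$, which identifies the dimension and the density.
\end{proof}

\section{Conclusions}

The order of the direct method \eqref{sigma} is governed by the smoothness of the support and of the density. Above the saturation order, each order of convergence on $Q+1$ known functions is equivalent to the corresponding form of the manifold hypothesis. The method can therefore check its own hypothesis on unlabeled data.

Some questions remain. The constant in Theorem~\ref{finite} comes from a compactness argument and is not explicit, and we have not proved that theorem with $s=\gamma$. We also do not know whether the bound $\|\N_hf-f\|_\XX=\O(h^2)$ on the functions \eqref{tests} already forces a manifold. This case lies between the example of Section~\ref{sec:example} and Theorem~\ref{laplace}.

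\begin{thebibliography}{99}\small
\bibitem{bn} M. Belkin and P. Niyogi, Towards a theoretical foundation for Laplacian-based manifold methods, \emph{J. Comput. System Sci.} 74 (2008), 1289--1308.
\bibitem{bqwz} M. Belkin, Q. Que, Y. Wang and X. Zhou, Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries, \emph{Proc. COLT}, 2012.
\bibitem{berenfeld} C. Berenfeld and M. Hoffmann, Density estimation on an unknown submanifold, arXiv:1910.08477.
\bibitem{brosse} N. Brosse and A. S. Dalalyan, Boundary-layer asymptotics for Gaussian-smoothed singular measures, arXiv:2607.04514.
\bibitem{cl} R. R. Coifman and S. Lafon, Diffusion maps, \emph{Appl. Comput. Harmon. Anal.} 21 (2006), 5--30.
\bibitem{dkt} G. David, C. Kenig and T. Toro, Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant, \emph{Comm. Pure Appl. Math.} 54 (2001), 385--449.
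\bibitem{divol} V. Divol, Measure estimation on manifolds: an optimal transport approach, arXiv:2102.07595.
\bibitem{fmn} C. Fefferman, S. Mitter and H. Narayanan, Testing the manifold hypothesis, \emph{J. Amer. Math. Soc.} 29 (2016), 983--1049.
\bibitem{jnt} B. Jaye, F. Nazarov and X. Tolsa, The measures with an associated square function operator bounded in $L^2$, \emph{Adv. Math.} 339 (2018), 60--112.
\bibitem{korovkin} P. P. Korovkin, \emph{Linear Operators and Approximation Theory}, Hindustan Publishing, 1960.
\bibitem{lei} G. Lei, L. Shi and X. Yuan, High-order Gaussian approximation of Besov functions on manifolds, arXiv:2610.27022.
\bibitem{mz} J. Marcinkiewicz and A. Zygmund, On the differentiability of functions and summability of trigonometrical series, \emph{Fund. Math.} 26 (1936), 1--43.
\bibitem{mp} P. Mattila and D. Preiss, Rectifiable measures in $\RR^n$ and existence of principal values for singular integrals, \emph{J. London Math. Soc.} 52 (1995), 482--496.
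\bibitem{mhaskar} H. N. Mhaskar, A direct approach for function approximation on data defined manifolds, \emph{Neural Networks} 132 (2020), 253--268; arXiv:1908.00156.
\bibitem{odowd} H. N. Mhaskar and R. O'Dowd, Learning on manifolds without manifold learning, arXiv:2402.12687.
\bibitem{pigati} A. Pigati, Gaussian rigidity and width of measures, arXiv:2610.20385.
\bibitem{ptt} D. Preiss, X. Tolsa and T. Toro, On the smoothness of H\"older-doubling measures, arXiv:0704.3785.
\bibitem{reifenberg} E. R. Reifenberg, Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type, \emph{Acta Math.} 104 (1960), 1--92.
\bibitem{stone} C. J. Stone, Optimal global rates of convergence for nonparametric regression, \emph{Ann. Statist.} 10 (1982), 1040--1053.
\bibitem{tang} T. Tang, N. Wu, X. Cheng and D. Dunson, Adaptive Bayesian regression on data with low intrinsic dimensionality, arXiv:2407.09286.
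\bibitem{triebel} H. Triebel, \emph{Theory of Function Spaces II}, Birkh\"auser, 1992.
\bibitem{villa} M. Villa, A square function involving the center of mass and rectifiability, arXiv:1910.13747.
\end{thebibliography}
\end{document}
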